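# AlgaeDICE on Its Own Experience: Power Laws and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy reinforcement learning (RL) methods are usually analyzed on a fixed dataset, but they are often run on a replay buffer that they fill themselves. For AlgaeDICE this changes the objective, since its regularizer is an $f$-divergence from the buffer. We determine the outcome of this feedback in finite MDPs with unknown transitions. With a fixed conservative coefficient, the visit count of every state-action pair almost surely follows a power law, and we identify all the exponents through the Bellman linear program. The algorithm reaches the *unregularized* optimum of every MDP, with no exploration bonus, if and only if $f'(0^+)=-\infty$. We obtain its exact regret exponent in that case. With an exploratory coefficient, the buffer converges in every MDP if and only if the divergence is KL. Every other admissible divergence can be made to play rock-paper-scissors against its own past.

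## 1 Introduction

Regularizing a policy's state-action occupancy toward a dataset is a common basis for off-policy RL. AlgaeDICE (Nachum et al., 2019) subtracts $\alpha D_f(d^\pi\|d^{\mathcal D})$ from the return and uses convex duality to optimize the result from logged transitions. The coefficient may be positive, which is called *conservative*, or negative, which is called *exploratory*.

The theory of AlgaeDICE holds $d^{\mathcal D}$ fixed, whereas its continuous-control experiments are run online. When new experience is added to the data, each policy changes the objective of its successors, and the outcome is unclear. A conservative agent is rewarded for repeating its past, so it might preserve its early mistakes. An exploratory agent is rewarded for avoiding its past, so it might never settle. Fixed-data analyses do not apply, because coverage of suboptimal actions must vanish if learning succeeds.

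In this work, we ask what AlgaeDICE converges to when it is trained on its own experience. For $\alpha>0$, we show that its density ratios become growth exponents of the buffer. They are determined by one solution of the Bellman inequalities, which depends on neither $f$ nor $\alpha$. For the KL divergence, the regret after $k$ episodes is asymptotic to a positive random constant times
$$k^{\exp(-\Delta_{\min}/\alpha)},$$
where $\Delta_{\min}$ is the least loss per unit of time spent away from the optimal trajectories. The quadratic $f$ used by Nachum et al. (2019) has a phase transition between finite and polynomial regret on deterministic MDPs, and can have linear regret on stochastic ones. We then turn to $\alpha<0$ and show that convergence characterizes KL. Our results are asymptotic and concern the tabular algorithm with exact optimization.

## 2 Background

We consider a finite MDP with states $S$, state-action pairs $Z$, deterministic rewards $r$, transition kernel $T$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. A stationary policy has normalized discounted occupancy $d^\pi$ and return $J(\pi)=\langle r,d^\pi\rangle$. The optimal return is $J^*$. For $V:S\to\mathbb R$, let
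$$(MV)(s,a):=\gamma\,\mathbb E_{s'\sim T(s,a)}[V(s')]-V(s).$$
The occupancies form the polytope $K=\{d\ge0: M^\top d=-(1-\gamma)\mu_0\}$, whose vertices come from deterministic policies (Puterman, 1994). We call a subset of $Z$ a *support* if it is the support of some $d\in K$.

For $\alpha>0$, AlgaeDICE solves
$$\max_\pi\inf_\nu\ (1-\gamma)\mathbb E_{\mu_0\pi}[\nu]+\alpha\,\mathbb E_{d^{\mathcal D}}\big[f_*((\mathcal B_\pi\nu-\nu)/\alpha)\big],\tag{1}$$
where $\mathcal B_\pi$ is the Bellman operator and $f_*$ is the conjugate of $f$. For $\alpha<0$ the infimum becomes a supremum. In both cases the inner value is $J(\pi)-\alpha D_f(d^\pi\|d^{\mathcal D})$, where $D_f(d\|m)=\sum_z m(z)f(d(z)/m(z))$ (Nachum et al., 2019, Section 3.1).

We study the following loop. In round $k$, the buffer $\mathcal D_k$ has counts $N_k(z)$, empirical distribution $m_k$ and empirical kernel $\hat T_k$. The agent solves (1) with these empirical quantities. That is, it chooses
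$$\pi_k\in\arg\max_\pi\ \langle r,\hat d_k^\pi\rangle-\alpha D_f(\hat d_k^\pi\|m_k),\tag{2}$$
where $\hat d^\pi_k$ is the occupancy under $\hat T_k$. Ties are broken by any measurable rule. The agent then runs $\pi_k$ in the true MDP from $\mu_0$, stopping with probability $1-\gamma$ after each transition, and appends the episode to the buffer. Its regret is $\mathrm{Reg}_k:=\sum_{i\le k}(J^*-J(\pi_i))$.

## 3 Exploration via Density Regularization

This section explains informally what to expect when $\alpha>0$. The precise statements are in Section 4.

### 3.1 Density Ratios as Growth Exponents

Adding an affine function to $f$ does not change (2), so we normalize $f(1)=f'(1)=0$ throughout. Define
$$\psi(y):=\arg\max_{w\ge0}\ \{wy-\alpha f(w)\},\qquad \tau:=-\alpha f'(0^+)\in(0,\infty].\tag{3}$$
Thus $\psi$ inverts $\alpha f'$ on $(-\tau,\infty)$ and vanishes elsewhere, and $\psi(0)=1$. By duality, the ratio $w_k=\hat d_k^{\pi_k}/m_k$ is $\psi$ applied to a Bellman residual (Belousov and Peters, 2017; Lee et al., 2021).

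The next episode adds about $w_k(z)N_k(z)/k$ copies of $z$ to the buffer. If $w_k(z)\to\theta$, we should therefore expect $N_k(z)\approx k^\theta$. In particular, any positive limiting ratio keeps a pair under exploration.

### 3.2 Connection to the Bellman Inequalities

No count grows faster than $k$, so a limiting critic $V$ should satisfy $r+MV\le0$. A pair also cannot be visited at a higher order than the states it leads to. Hence the pairs whose exponents exceed a given threshold should form a support. We will see that these two requirements determine $V$. The main work is to prove that the ratios converge at all, since they are computed from counts of very different orders and from a model that may be wrong.

## 4 A Linear Programming View of Online AlgaeDICE

We now state the results formally. All proofs are in Appendix A.

**Assumption 1 (Initial coverage).** Every state is reachable from $\mu_0$, which is known. The buffer $\mathcal D_1$ is a finite collection of transitions that are possible under $T$, and it contains every pair at least once.

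**Assumption 2 (Regularity of $f$).** The function $f:[0,\infty)\to\mathbb R$ is continuous. It is twice continuously differentiable with $f''>0$ on $(0,\infty)$, and $f'(\infty)=\infty$.

We call $f$ *steep* if $f'(0^+)=-\infty$. The KL generator $w\log w-w+1$ is steep, and the quadratic $(w-1)^2/2$ is not.

Our first statement identifies the limiting critic. It is the MDP form of the centroid of a dual optimal face (Cominetti and San Martín, 1994), described in the manner of Kohlberg's (1971) criterion for the nucleolus.

**Proposition 1 (Balanced gaps).** *There is exactly one function $\Delta=-(r+MV^\circ)$ such that $\Delta\ge0$ and $\{\Delta\le t\}$ is a support for every $t\ge0$. It satisfies $J^*-J(\pi)=\langle\Delta,d^\pi\rangle$. Its zero set $Z^*$ consists of the pairs visited by optimal policies. If $Z^*\neq Z$, its least positive value is*
$$\Delta_{\min}=\min_{\pi:\,J(\pi)<J^*}\frac{J^*-J(\pi)}{d^\pi(Z\setminus Z^*)}.\tag{4}$$

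The balanced gaps govern the whole buffer.

**Theorem 2 (Power laws).** *Let $\alpha>0$ and let Assumptions 1–2 hold. Almost surely, $\hat T_k$ converges to a kernel $T_\infty$ that agrees with $T$ at every pair sampled infinitely often. Let $\Delta_\infty$ be the balanced gaps for $T_\infty$, set to $\infty$ at pairs unreachable under $T_\infty$, and let $\theta(z)=\psi(-\Delta_\infty(z))$. Then, almost surely,*
$$N_k(z)\sim C_z\,k^{\theta(z)}\ \text{ if }\theta(z)>0,\qquad N_k(z)=k^{o(1)}\ \text{ if }\theta(z)=0,$$
*with random constants $C_z\in(0,\infty)$.*

This requires neither ergodicity nor uniqueness of the optimal policy. It leads to an exact criterion for learning.

**Theorem 3 (Consistency and regret).** *Let $\alpha>0$ and let Assumptions 1–2 hold.*

*(a) Suppose that $f$ is steep or $T$ is deterministic. Almost surely, $T_\infty=T$ and $J(\pi_k)\to J^*$. If $Z^*\ne Z$ and $\theta^*:=\psi(-\Delta_{\min})>0$, then*
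$$\mathrm{Reg}_k\sim Ck^{\theta^*},\qquad J^*-J(\pi_k)\sim C\theta^*k^{\theta^*-1}$$
*for a random $C\in(0,\infty)$. If $\Delta_{\min}>\tau$, then $\pi_k$ is optimal for all large $k$.*

*(b) If $f$ is steep, the optimal critic in (1) satisfies $\nu_k(s,a)\to V^\circ(s)$ almost surely.*

*(c) If $f$ is not steep, then for every $\alpha$ and $\gamma$ there is a three-state MDP on which the regret is linear with probability at least $1/4$, starting from one independent sample per pair.*

**Remark (optimism):** Since $\Delta\ge0$, the function $V^\circ$ dominates the optimal value function. The inequality can be strict at states that optimal policies avoid (Section 6). A conservative regularizer therefore produces an optimistic limiting critic.

For $\alpha<0$, the objective in (2) is strictly convex in the occupancy. Each round then plays a deterministic best response to the past, as in fictitious play.

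**Theorem 4 (Exploratory regularization).** *Let $\alpha<0$ and let Assumptions 1–2 hold.*

*(a) If $D_f=\mathrm{KL}$, then almost surely every pair is sampled infinitely often, and $m_k$ converges to the unique minimizer over $m\in K$ of*
$$\max_\pi\ J(\pi)+|\alpha|\,\mathrm{KL}(d^\pi\|m).$$

*(b) Suppose $D_f$ is not a multiple of $\mathrm{KL}$. For every $\gamma$ sufficiently close to $1$, there are an MDP with zero rewards and a behavior policy with the following property. If $\mathcal D_1$ consists of one transition per pair and $k_0$ behavior episodes, then the probability that $m_k$ converges tends to zero as $k_0\to\infty$, however ties are broken.*

**Remark (why KL):** The derivative of $mf(d/m)$ in $m$ is $-h(d/m)$, where $h(w):=wf'(w)-f(w)$. This function is affine exactly for KL. We use any failure of affinity to encode a cyclic game in the transition probabilities.

## 5 Related Work

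Guarantees for occupancy-regularized RL mostly concern a fixed data distribution (Nachum et al., 2019; Zhan et al., 2022). The closest online study is that of Pattanaik and Varshney (2024). They analyze a KL-regularized program initialized with pre-collected data through mirror descent, and leave actively maintained memory to future work. Peng et al. (2026) bound the error of replay-based dual averaging under an assumed coverage coefficient, with a residual regularization bias. In our setting, coverage is derived and the bias disappears at fixed $\alpha$.

If $T$ is known and the buffer is replaced by the last occupancy, (2) becomes the $\varphi$-divergence proximal method (Iusem et al., 1994), which converges at least linearly on linear programs for a class of divergences (Iusem and Teboulle, 1995). Müller et al. (2024) bound the rate of the related Fisher–Rao flow on $K$. The dual limit of the entropic path is the centroid of Cominetti and San Martín (1994). These asymptotics concern a given linear program. Here the constraints are estimated from data that the iterates choose, and Theorem 2 gives the exact exponent of every coordinate for every $f$ in Assumption 2. With a single state, our process resembles an urn with unequal reinforcement, where power laws are classical (Athreya and Karlin, 1968).

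Exploration by best responses to an average occupancy appears in Hazan et al. (2019) and Lee et al. (2019). The limit in Theorem 4(a) is a reward-weighted version of the capacity-achieving distribution studied by Eysenbach et al. (2022), and our proof adapts the vertex-direction argument of Wynn (1970). The main novelty of Theorem 4 is the converse, which realizes a Shapley cycle (Shapley, 1964; Gaunersdorfer and Hofbauer, 1995) inside every other divergence. It is a dynamical counterpart of the fact that KL is the only $f$-divergence that is also a Bregman divergence (see Jiao et al., 2014).

## 6 Examples

The table evaluates our results for KL and for the functions tested by Nachum et al. (2019), before normalization.

| Choice | Exponent at gap $\Delta$ | Always learns, $\alpha>0$ | Always settles, $\alpha<0$ |
|---|---|---|---|
| KL | $e^{-\Delta/\alpha}$ | yes | yes |
| $f(x)=x^2/2$ | $(1-\Delta/\alpha)_+$ | no | no |
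| $f_*(x)=\lvert x\rvert^p/p$, $p>1$ | $(1-\Delta/\alpha)_+^{p-1}$ | no | no |

The usual action gaps do not determine these exponents. Take a start state with two actions, of rewards $1$ and $0$, followed by absorption with zero reward. If the actions share one absorbing state, (4) gives $\Delta_{\min}=1$. If each has its own, it gives $\Delta_{\min}=1-\gamma$.

For the quadratic $f$ and $1-\gamma<\alpha<1$, the regret is therefore finite in the first MDP and of order $k^{1-(1-\gamma)/\alpha}$ in the second. In the second MDP, the limiting KL critic assigns value $1$ to the suboptimal absorbing state, whose true value is $0$.

## 7 Conclusion

We have described AlgaeDICE when it supplies its own data. Conservative regularization produces power laws governed by the balanced gaps, and it learns every MDP exactly when $f$ is steep. Exploratory regularization always settles exactly when the divergence is KL. Finite-time bounds and function approximation remain open.

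# Appendix

## A Proof Details

Products and quotients of vectors are coordinatewise, and $d(B)=\sum_{z\in B}d(z)$. Constants may depend on the sample path but never on $k$. We write $a\asymp b$ when each side is at most a constant times the other. Let $L=\ker M^\top$. Since $K$ contains a strictly positive point, $L$ is spanned by differences of occupancies.

### A.1 Proof of Proposition 1

For existence, set $g_0=0$ and $\ell_j(d)=J^*-\langle d,r+g_j\rangle$. Suppose the minimum of $\ell_j$ on $K$ is zero, as it is for $j=0$. Its zero set is a face of $K$, so it equals $\{d\in K:\operatorname{supp}d\subseteq F_j\}$ for a support $F_j$.

If $F_j\ne Z$, let $c_j>0$ be the minimum of $\ell_j(d)/d(Z\setminus F_j)$ over vertices outside this face, and put $g_{j+1}=g_j+c_j\mathbf 1_{Z\setminus F_j}$. Then $\min_K\ell_{j+1}=0$ and $F_{j+1}\supsetneq F_j$. Eventually $F_j=Z$. At that point $r+g_j\in L^\perp=\operatorname{Im}M$, and the sublevel sets of $\Delta:=g_j$ are $F_0,\dots,F_j$. The return identity is $\ell_j\equiv0$. Formula (4) follows from it, with equality for an occupancy supported on $F_1$.

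We prove uniqueness in a stronger form, which is needed later.

> **(U)** Let $t_0\in(0,\infty]$. If $\Delta'=-(r+MV')\ge0$ and $\{\Delta'\le t\}$ is a support for $0\le t<t_0$, then $\min(\Delta',t_0)=\min(\Delta,t_0)$.

On $K$, the function $\langle d,r+\Delta'\rangle$ is constant and $\langle d,\Delta'\rangle$ has minimum zero. Hence $\langle d,\Delta'\rangle=J^*-\langle d,r\rangle=\langle d,\Delta\rangle$.

If (U) fails, let $t<t_0$ be the least value of $\min(\Delta,\Delta')$ among pairs where the two functions differ. Suppose $\Delta$ attains it; the other case is symmetric. On $\{\Delta\le t\}$ we have $\Delta'\ge\Delta$, strictly somewhere. An occupancy with this support gives a contradiction. ∎

### A.2 Reduction to the Limiting Model

Let $d,d'$ be the occupancies of one policy under kernels $T,T'$. We use two standard bounds:
$$\|d-d'\|_1\le\frac{\gamma}{1-\gamma}\sum_z d(z)\|T(\cdot|z)-T'(\cdot|z)\|_1,\tag{5}$$
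$$e^{-\epsilon}T\le T'\le e^{\epsilon}T\ \Longrightarrow\ e^{-2|S|\epsilon}d\le d'\le e^{2|S|\epsilon}d.\tag{6}$$
The first follows by subtracting the flow equations. For the second, the state occupancy is the stationary law of the chain that restarts from $\mu_0$ with probability $1-\gamma$. By the Markov chain tree theorem, it is a ratio of polynomials in the transition probabilities, with nonnegative coefficients and degree below $|S|$ (cf. O'Cinneide, 1993).

**Lemma 5.** *For either sign of $\alpha$, the following hold almost surely. The limit $T_\infty$ exists, agrees with $T$ at pairs sampled infinitely often, and has the same support as $\hat T_k$ for large $k$. Outside the set $Z_\infty$ of pairs reachable under $T_\infty$, the counts are bounded.*

*Let $d_k$ and $G_1$ be the occupancies under $T_\infty$ of $\pi_k$ and of the uniform policy, and set $G_{k+1}=G_k+d_k$. On $Z_\infty$ we have $km_k\asymp G_k$ and*
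$$\begin{gathered}|(1-\gamma)N_k-G_k|+|km_k-G_k|=O(G_k^{2/3}),\\ \|\hat T_k(\cdot|z)-T_\infty(\cdot|z)\|_1=O(G_k(z)^{-1/3}).\end{gathered}\tag{7}$$
*If $G_k\to\infty$ throughout $Z_\infty$, then $Z_\infty=Z$ and $T_\infty=T$.*

*Proof.* Fix $(z,s')$, and let $X_k$ count its occurrences in episode $k$. Given the past, $X_k$ has mean $T(s'|z)d^{\pi_k}(z)/(1-\gamma)$. Its second moment is at most a deterministic constant times $d^{\pi_k}(z)$, since the remaining length after a first visit is geometric.

Put $\Lambda_k=1+\sum_{i<k}d^{\pi_i}(z)$. Because $\sum_k d^{\pi_k}(z)\Lambda_{k+1}^{-4/3}\le3$, the martingale with increments
$$\Lambda_{k+1}^{-2/3}\big((1-\gamma)X_k-T(s'|z)d^{\pi_k}(z)\big)$$
is bounded in $L^2$, and so converges. Summation by parts gives
$$(1-\gamma)N_k(z,s')=T(s'|z)\Lambda_k+O(\Lambda_k^{2/3}).$$

If $\Lambda_k\to\infty$, the row $\hat T_k(\cdot|z)$ converges to $T(\cdot|z)$ at rate $\Lambda_k^{-1/3}$, and it never contains an impossible transition. Otherwise it is eventually constant. Thus $T_\infty$ differs from $T$ only where $\sum_kd^{\pi_k}(z)<\infty$. By (5), $\sum_k\|d_k-d^{\pi_k}\|_1<\infty$, so $G_k(z)=\Lambda_k+O(1)$.

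Summing over pairs shows that $(1-\gamma)|\mathcal D_k|=k+O(k^{2/3})$, and the stated estimates follow. Finally, if all counts on $Z_\infty$ diverge, then $Z_\infty$ is closed under $T$, so it equals $Z$. ∎

From now until the end of A.4, the symbols $Z,M,K,L$ refer to the reachable part of the limiting model. The discarded pairs contribute a constant to (2). Note that $G_k/k\in K$.

### A.3 Boundedness of the Critic

Let $\hat M_k$ be the operator $M$ formed from $\hat T_k$, and let $\hat d_k=\hat d_k^{\pi_k}$. The next bound holds even though entries of $m_k$ may tend to zero.

**Lemma 6.** *Let $\alpha>0$. Almost surely, for large $k$, we have $w_k:=\hat d_k/m_k=\psi(r+\hat M_kV_k)$ for a bounded sequence $V_k$.*

*Proof.* Take the policy whose occupancy is $G_k/k$, and let $d^0$ be its occupancy under $\hat T_k$. By (6) and Lemma 5, $d^0\asymp m_k$. The nonzero entries of $\hat T_k$ exceed a constant $p>0$. We drop the index $k$.

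Let $\Psi(y)=\max_{w\ge0}\{wy-\alpha f(w)\}$, so that $\Psi'=\psi$. The dual objective of (2) is
$$\Phi(V)=\sum_z\Big[m(z)\Psi\big((r+\hat MV)(z)\big)-d^0(z)(\hat MV)(z)\Big].$$
As a function of the residual $y$, the summand at $z$ has derivative $m(z)\psi(y)-d^0(z)$. Since $\psi(-\infty)=0$ and $\psi(\infty)=\infty$, this is at least $d^0(z)/2$ for large $y$ and at most $-d^0(z)/2$ for very negative $y$, uniformly in $k$. Moving the residual from $y\in[-R,R]$ to $y+t$ therefore increases the summand by at least
$$d^0(z)\big(|t|/2-C_R\mathbf 1_{t\ne0}\big).\tag{8}$$
As $\hat M$ is injective, $\Phi$ has a minimizer $V$. Stationarity says that $m\psi(r+\hat MV)$ satisfies the empirical flow equations. By (3) it maximizes the Lagrangian, so it is the unique optimal occupancy.

Suppose $|V|$ is bounded by a constant outside a nonempty set $U$ of states. This is vacuous when $U$ contains all states. Put $W=V\mathbf 1_U$. If $(\hat MW)(z)\ne0$, then $z$ starts in $U$ or can lead to $U$. By the flow equations, these pairs have total $d^0$-mass at most $(1+1/(\gamma p))\,d^0(U)$. So (8) and $\Phi(V)\le\Phi(V-W)$ give
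$$\langle d^0,|\hat MW|\rangle\le C\,d^0(U).$$

Choose $s\in U$ of largest mass $d^0(s)$, and let $d^s$ be the occupancy of the same policy started at $s$. The Markov property at the first visit to $s$ gives $d^0\ge d^0(s)\,d^s$. Hence
$$(1-\gamma)|V(s)|=|\langle d^s,\hat MW\rangle|\le C\,d^0(U)/d^0(s)\le C|S|.$$
Remove $s$ from $U$ and repeat, at most $|S|$ times. ∎

### A.4 Proof of Theorem 2

Define $u_k=kd_k/G_k$, $y_k=r+MV_k$ and $\hat y_k=r+\hat M_kV_k$. By (6) and Lemmas 5–6, these sequences are bounded, $u_k\asymp w_k$, and $\hat y_k-y_k\to0$. Moreover $|\hat y_k-y_k|=O(G_k^{-1/3})$. Since $G_{k+1}=G_k(1+u_k/k)$,
$$\log G_k(z)-\sum_{i<k}u_i(z)/i\quad\text{converges.}\tag{9}$$

Call a sequence $e_k$ *negligible* if $\sum_k|e_k|/k<\infty$. Call a set of rounds *thin* if its indicator is negligible. A negligible sequence exceeds a given positive number only on a thin set, and it has a subsequence tending to zero.

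We find the exponents in decreasing order. Starting with $F=\emptyset$, we maintain the following hypothesis.

> **(H)** The set $F$ is empty or a support. For each $z\in F$ there is $\lambda(z)>-\tau$ such that $y_k(z)-\lambda(z)$ and $u_k(z)-\psi(\lambda(z))$ are negligible and tend to zero.

By (9), (H) implies that $G_k(z)/k^{\psi(\lambda(z))}$ has a finite positive limit on $F$. Suppose $B=Z\setminus F$ is nonempty. In Steps 1–5, inner products are taken over $B$.

**Step 1: the normalized process.** On $B$, put
$$x_k=G_k/G_k(B),\qquad \bar u_k=\langle x_k,u_k\rangle,\qquad v_k=x_k(u_k-\bar u_k).$$
A direct calculation gives
$$x_{k+1}-x_k=\frac{v_k}{k+\bar u_k}.\tag{10}$$

Let $L_B$ be the space of restrictions to $B$ of vectors in $L$, and let $H=\{c\in L_B:\sum_z c(z)=0\}$. If $F\ne\emptyset$, the restriction of any $d\in K$ lies in $L_B$, as we see by subtracting an occupancy supported on $F$. Then $x_k$ and $x_ku_k$ lie in $L_B$. If $F=\emptyset$, then $\bar u_k=1$ and $v_k=d_k-G_k/k$. In both cases $v_k\in H$.

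Fix any limit point $\tilde y$ of $y_k$. The full vector $y_k-\tilde y$ is orthogonal to $L$. Lifting $L_B$ to $L$ by a fixed linear map and using (H), we get
$$|\langle c,y_k-\tilde y\rangle|\le\eta_k\|c\|_1\qquad(c\in L_B),\tag{11}$$
where $\eta_k$ is negligible and tends to zero.

**Step 2: sampling errors.** Let $\xi_k=\langle x_k,u_kG_k^{-1/3}\rangle$. This is negligible, because $\sum_k(G_{k+1}-G_k)G_k^{-4/3}<\infty$ in each coordinate. We also have
$$\langle x_k,G_k^{-1/3}\rangle\le|B|\,G_k(B)^{-1/3},\qquad \bar u_kG_k(B)^{-1/3}\le\xi_k=O(G_k(B)^{-1/3}).\tag{12}$$
We claim that, for some $\epsilon_0>0$,
$$\langle|v_k|,|y_k-\hat y_k|\rangle=O(\xi_k),\qquad \langle x_k,|u_k-w_k|\rangle=O(\xi_k+k^{-\epsilon_0}).\tag{13}$$
The first bound follows from (12) and $|v_k|\le x_k(u_k+\bar u_k)$. For the second, write
$$\langle x_k,|u_k-w_k|\rangle\le\frac1{G_k(B)}\sum_B\big(k|d_k-\hat d_k|+w_k|km_k-G_k|\big).$$
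The last term contributes $O(\xi_k)$ by (7). To compare $d_k$ with $\hat d_k$, first change the rows in $B$ from $T_\infty$ to $\hat T_k$. By (5), this contributes $O(\xi_k)$. Then change the rows in $F$, whose counts grow polynomially. By (6), this multiplies each occupancy entry by $1+O(k^{-\epsilon_0})$. Since $k\hat d_k(B)=O(G_k(B))$, the claim follows.

**Step 3: the growth exponent of $B$.** By (11) and (13),
$$\langle v_k,\tilde y\rangle-\operatorname{Cov}_{x_k}(\psi(\hat y_k),\hat y_k)\quad\text{is negligible.}$$
The covariance is nonnegative because $\psi$ is nondecreasing. Since $\langle x_k,\tilde y\rangle$ is bounded, summing (10) shows that the covariance is negligible and that $\langle x_k,\tilde y\rangle$ converges to some $\rho$.

Put $\theta=1$ if $F=\emptyset$, and $\theta=\psi(\rho)$ otherwise. We claim that $\{k:|\bar u_k-\theta|>\delta\}$ is thin for every $\delta>0$. Only the case $F\ne\emptyset$ needs proof, and there $\langle x_k,\hat y_k\rangle\to\rho$ by (11).

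If $\operatorname{Cov}_x(\psi(y),y)=0$, then $\psi(y)$ is constant on $\operatorname{supp}x$, and by monotonicity the constant is $\psi(\langle x,y\rangle)$. By compactness, a small covariance therefore forces $\langle x,\psi(y)\rangle$ to be close to $\psi(\langle x,y\rangle)$, uniformly for bounded $y$. Together with (13), this proves the claim.

As $G_{k+1}(B)=G_k(B)(1+\bar u_k/k)$, we conclude that $G_k(B)=k^{\theta+o(1)}$. If $\theta=0$, we stop the induction. Assume now that $\theta>0$.

**Step 4: the path $x_k$ has finite length.** By (12) and (13), there is $\epsilon>0$ such that, for large $k$,
$$\langle x_k,|u_k-w_k|+|y_k-\hat y_k|\rangle\le k^{-2\epsilon}.\tag{14}$$
Put $e_k=\eta_k+k^{-\epsilon}$. Consider a large $k$ with $\bar u_k\ge\theta/2$; the other rounds form a thin set. Let $\bar y_k=\alpha f'(\bar u_k)$. For a sufficiently large constant $C_0$,
$$|v_k(z)|\ge C_0e_k\ \Longrightarrow\ \operatorname{sign}(v_k(z))\,(y_k(z)-\bar y_k)>e_k.\tag{15}$$

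To see this, note that the premise gives $x_k(z)\ge k^{-\epsilon}$, so both errors in (14) are at most $e_k$ at $z$. Thus $\psi(\hat y_k(z))-\psi(\bar y_k)$ has the sign of $v_k(z)$ and magnitude at least $(C_0-1)e_k$. The values $\bar y_k$ lie in a compact subset of $(-\tau,\infty)$, near which $\psi$ is Lipschitz. So $\hat y_k(z)-\bar y_k$ has that sign and magnitude above $2e_k$, which proves (15).

An *elementary vector* of $H$ is a nonzero vector of minimal support. There are finitely many up to scaling. Every $v\in H$ is a sum of at most $|B|$ elementary vectors $c$ such that $c(z)v(z)>0$ whenever $c(z)\neq0$ (Rockafellar, 1969). Decompose $v_k$ in this way, and consider one summand $c$.

- If $|v_k(z)|<C_0e_k$ for some $z\in\operatorname{supp}c$, then $|c(z)|<C_0e_k$. By finiteness, $\|c\|_1=O(e_k)$.
- Otherwise, (11), (15) and $\sum_z c(z)=0$ give
$$\langle c,\tilde y\rangle\ge\langle c,y_k-\bar y_k\rangle-\eta_k\|c\|_1>0.$$
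By finiteness, $\langle c,\tilde y\rangle\ge\delta_0\|c\|_1$ for a constant $\delta_0>0$.

Adding over the summands yields
$$\langle v_k,\tilde y\rangle\ge\delta_0\|v_k\|_1-O(e_k).$$
Summing (10) again shows that $\|v_k\|_1$ is negligible. Hence $x_k$ converges to a probability vector $x$.

**Step 5: the next level.** Let $E=\operatorname{supp}x$ and $\lambda=\alpha f'(\theta)$. We verify (H) for $F\cup E$.

If $F=\emptyset$, then $x\in K$. Otherwise, lift $x$ to $L$ and add a small positive multiple of the lift to an occupancy with support $F$. In both cases $F\cup E$ is a support.

On $E$, the differences $u_k-\bar u_k$, $u_k-w_k$ and $y_k-\hat y_k$ are negligible. Outside a thin set, $w_k(z)$ and $\bar u_k$ lie in a compact subset of $(0,\infty)$, on which $f'$ is Lipschitz. Along these rounds, $y_k(z)-\bar y_k$ is therefore negligible for $z\in E$.

If $F=\emptyset$, then $\bar y_k=0=\lambda$. Otherwise $\rho=\lambda$, and (11) shows that $\langle x,y_k\rangle-\lambda$ is negligible; hence so is $\bar y_k-\lambda$. Thin sets do not affect the negligibility of bounded sequences. Thus $y_k(z)-\lambda$ and $u_k(z)-\theta$ are negligible on $E$.

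It remains to show that they tend to zero. By what we have just proved, we may apply (11) with a limit point $\tilde y$ equal to $\lambda$ on $E$. Let $y$ be any limit point of $y_k$. Along the corresponding subsequence, (14) gives $v_k\to v=x(\psi(y)-\langle x,\psi(y)\rangle)$. By (11),
$$\operatorname{Cov}_x(\psi(y),y)=\langle v,y\rangle=\langle v,\tilde y\rangle=0.$$
So $\psi(y)$ is constant on $E$. The constant is $\lim\bar u_k=1$ if $F=\emptyset$, and $\psi(\langle x,y\rangle)=\theta$ otherwise. Hence $y=\lambda$ on $E$. It follows that $y_k\to\lambda$ and $u_k\to\theta$ on $E$, which establishes (H).

**Step 6: identification.** The induction ends with $B=\emptyset$ or $G_k(B)=k^{o(1)}$. In the second case, (9) gives a subsequence along which $u_k$, and hence $w_k$, tends to zero throughout $B$. In both cases there is a limit point $y\in r+\operatorname{Im}M$ with $y(z)=\lambda(z)$ on $F$ and $y\le-\tau$ on $B$.

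The successive values of $\theta$ start at $1$ and are nonincreasing, since the sets $B$ shrink. Therefore $-y\ge0$, and its sublevel sets below $\tau$ are among the supports constructed above. By (U), $\min(-y,\tau)=\min(\Delta_\infty,\tau)$, so $\psi(y)=\psi(-\Delta_\infty)$. Lemma 5 transfers the asymptotics from $G_k$ to $N_k$. ∎

### A.5 Proof of Theorem 3

**(a)** If $T$ is deterministic, then $\hat T_k=T$. If $f$ is steep, all exponents on $Z_\infty$ are positive, and Lemma 5 gives $T_\infty=T$. By Proposition 1,
$$\mathrm{Reg}_k=\langle\Delta,G_{k+1}-G_1\rangle,\qquad J^*-J(\pi_k)=\langle\Delta,u_kG_k\rangle/k.$$
The second expression tends to zero, since $u_k$ is bounded and the exponents outside $Z^*$ are below $1$. If $\theta^*>0$, both sums are dominated by the pairs with $\Delta=\Delta_{\min}$, on which $u_k\to\theta^*$. This gives both asymptotic formulas.

Now suppose $\Delta_{\min}>\tau$, and put $B=Z\setminus Z^*$. The vector $y_k+\Delta$ is orthogonal to $L$ and tends to zero on $Z^*$. The lifting argument used for (11) gives
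$$\sum_{z\in B}d_k(z)(y_k+\Delta)(z)=o(1)\,d_k(B).$$
If $z\in B$ and $d_k(z)>0$, then $\hat y_k(z)>-\tau$, so $(y_k+\Delta)(z)\ge\Delta_{\min}-\tau-o(1)$. Hence $d_k(B)=0$ for large $k$.

**(b)** For steep $f$, the induction ends with $F=Z$, so $y_k\to-\Delta$ and $V_k\to V^\circ$. The optimal critic is the unique solution of the empirical equation $\mathcal B_{\pi_k}\nu-\nu=\alpha f'(w_k)$. By Lemma 6, that solution is $\nu_k(s,a)=V_k(s)$.

**(c)** Take a start state $s_0$ and absorbing states $s_-$ and $s_+$, with rewards $0$ and $4R/\gamma$ per step. At $s_0$, action $a$ pays $R>0$ and leads to $s_-$. Action $b$ pays $0$ and leads to either absorbing state with probability $1/2$. Their returns are $(1-\gamma)R$ and $2R$.

Episode lengths are i.i.d. and independent of $\mathcal D_1$. By the strong law, there is a constant $C$, depending only on $\gamma$, such that with probability at least $1/2$ we have $|\mathcal D_k|\le Ck$ for all $k$. Independently, with probability $1/2$, the initial sample of $b$ leads to $s_-$.

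Suppose both events occur and $b$ has not been played before round $k$. Then $m_k(s_0,a)\ge1/C$, and both actions lead to $s_-$ under $\hat T_k$. The derivative of (2) in $\pi(a|s_0)$ is at least
$$(1-\gamma)\big(R-\alpha f'(C)-\tau\big).$$
Since $\tau<\infty$, this is positive for large $R$. By induction, the agent plays $a$ forever. ∎

### A.6 Proof of Theorem 4(a)

Work in the limiting model of Lemma 5, with vertices $p_1,\dots,p_n$. Put $\beta=|\alpha|$ and $g_k=G_k/k$. For a probability vector $x$ on the vertices, let $g_x=\sum_ix_ip_i$ and
$$U_i(g)=\langle r,p_i\rangle+\beta\,\mathrm{KL}(p_i\|g),\qquad I(x)=\sum_ix_iU_i(g_x).$$
Expanding the logarithms gives
$$\sum_ix_iU_i(g)=I(x)+\beta\,\mathrm{KL}(g_x\|g).\tag{16}$$
Let $x^*$ maximize the continuous function $I$, with value $I^*$ and mixture $g^*$. Then
$$\max_iU_i(g)\ge I^*+\beta\,\mathrm{KL}(g^*\|g).\tag{17}$$

By strict convexity, $\pi_k$ is deterministic on the states it reaches under $\hat T_k$. So for large $k$ we have $d_k=p_{i_k}$ for some $i_k$, and we may write $g_k=g_{x_k}$ with $x_{k+1}=(kx_k+\mathbf e_{i_k})/(k+1)$. Applying (16) to $x_{k+1}$ and $g_k$ gives
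$$U_{i_k}(g_k)=(k+1)I(x_{k+1})-kI(x_k)+\beta(k+1)\mathrm{KL}(g_{k+1}\|g_k).$$
Since $\mathrm{KL}\le\chi^2$, the last term is at most $\beta\sum_zd_k(z)/G_k(z)$, whose partial sums are $O(\log k)$. Hence the running averages of $U_{i_k}(g_k)$ have limit superior at most $I^*$.

By (6) and Lemma 5, the empirical objective of the $i$th deterministic policy is $(1+o(1))U_i(g_k)+O(1)$. If some $G_k(z)$ were bounded, then $\max_iU_i(g_k)\to\infty$, and so $U_{i_k}(g_k)\to\infty$. This contradicts the bound on the averages. Thus all counts diverge and $T_\infty=T$.

By (7), the $O(1)$ term is now $o(1)$. It follows that the averages of $\max_iU_i(g_k)$ tend to $I^*$, and by (17) the averages of $\mathrm{KL}(g^*\|g_k)$ tend to zero. Because $\|g_{k+1}-g_k\|_1\le2/k$, a fixed deviation from $g^*$ at time $k$ would persist for $\Omega(k)$ rounds. Therefore $g_k\to g^*$, and $m_k\to g^*$.

Lower semicontinuity gives $\max_iU_i(g^*)\le I^*$. By (17), $g^*$ is the unique minimizer. ∎

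### A.7 Proof of Theorem 4(b)

**Step 1: the MDP.** Recall that $h(w)=wf'(w)-f(w)$, so $h(1)=0$ and $h'(w)=wf''(w)>0$. There are an integer $n\ge2$ and numbers $\omega_1,\omega_2>0$ such that
$$\omega_1+(n-1)\omega_2=n,\qquad \sigma:=h(\omega_1)+(n-1)h(\omega_2)\ne0.$$
Otherwise, fixing $\omega_1$ and letting $n\to\infty$ would give $h(\omega_1)=(\omega_1-1)h'(1)$. Then $wf''(w)$ would be constant, and $D_f$ would be a multiple of KL.

For a probability vector $x$ on $\mathbb Z_3$ and a small $\epsilon>0$, define
$$(Px)_i=x_{i-1}-2x_{i+1},\qquad b_i(x)=1-\epsilon\sigma\big((Px)_i+\tfrac13\big).$$
The payoffs $(Px)_i$ sum to $-1$, so the $b_i(x)$ sum to $3$.

The start state has actions $(i,j)\in\mathbb Z_3\times\{1,\dots,n\}$, and we call $i$ the *group* of the action. There are $3n$ absorbing states with the same labels and one action each. Action $(i,j)$ leads to state $(l,j')$ with probability $b_l(\mathbf e_i)W/(3n)$, where
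$$W=\begin{cases}1&l\ne i,\\ \omega_1&l=i,\ j'=j,\\ \omega_2&l=i,\ j'\ne j.\end{cases}$$
All rewards are zero.

**Step 2: the embedded game.** Let $X$ be a distribution on the start actions, with group totals $x$ and next-state distribution $q_X$. The divergence of the occupancy of action $(i,j)$ from that of $X$ is
$$U_{ij}(X)=(1-\gamma)\big[X_{ij}f(1/X_{ij})+(1-X_{ij})f(0)\big]+\gamma D_f(T(\cdot|i,j)\|q_X).\tag{18}$$

We first compare actions within a group. The bracket in (18) is strictly decreasing in $X_{ij}$, by strict convexity. Put $p_1=b_i(\mathbf e_i)\omega_1/(3n)$ and $p_2=b_i(\mathbf e_i)\omega_2/(3n)$. The last divergence in (18) differs between $(i,j)$ and $(i,j')$ by $\varphi(q_X(i,j))-\varphi(q_X(i,j'))$, where
$$\varphi(q)=qf(p_1/q)-qf(p_2/q).$$
The derivative $\varphi'(q)=h(p_2/q)-h(p_1/q)$ has the sign of $p_2-p_1$, while
$$q_X(i,j)-q_X(i,j')=(p_1-p_2)(X_{ij}-X_{ij'}).$$
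Hence
$$X_{ij}>X_{ij'}\ \Longrightarrow\ U_{ij}(X)<U_{ij'}(X).\tag{19}$$

We next compare groups. If $X_{ij}=x_i/n$ for all $i,j$, then $q_X(l,j')=b_l(x)/(3n)$. At $b=b'=1$, the partial derivatives of $bf(Wb'/b)$ are $-h(W)$ and $Wf'(W)$. Both vanish when $W=1$, and $b_i(\mathbf e_i)$ does not depend on $i$. Taylor's theorem therefore gives
$$D_f(T(\cdot|i,j)\|q_X)=c+\frac{\epsilon\sigma^2}{3n}(Px)_i+O(\epsilon^2),$$
uniformly in $x$, with $c$ independent of $i,j,x$.

Set $\delta=10^{-4}$ and $\kappa=\gamma\epsilon\sigma^2/(3n)$. Choose $\epsilon$ small and then $\gamma$ close to $1$. By uniform continuity, there is $\zeta\in(0,1/(40n))$ such that
$$|U_{ij}(X)-\gamma c-\kappa(Px)_i|\le\kappa\delta/4\tag{20}$$
on the compact set
$$\mathcal X=\{X:\ x_i\ge1/20\text{ and }|X_{ij}-X_{ij'}|\le\zeta\text{ for all }i,j,j'\}.$$
By (19) and compactness, there is also $\kappa'>0$ such that, on $\mathcal X$, the inequality $X_{ij}\ge X_{ij'}+\zeta/2$ implies $U_{ij}\le U_{ij'}-\kappa'$.

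**Step 3: sampling.** Let the behavior policy have group totals $(4,1,2)/7$ and be uniform within groups. Index time by the total number $t\ge k_0$ of episodes. Let $X_t$ and $x_t$ be the action and group frequencies.

Draw in advance an i.i.d. list of episodes for each action, and apply the strong law to each list. With probability tending to $1$ as $k_0\to\infty$, two things hold:

- The vector $X_{k_0}$ is within any prescribed distance of the behavior policy.
- For every $t\ge k_0$ with $X_t\in\mathcal X$, all empirical divergences are within $\min(\kappa\delta/4,\kappa'/3)$ of (18).

We work on this event. By strict convexity, the agent chooses a single action of largest empirical divergence. While $X_t\in\mathcal X$, (20) shows that the payoff of its group is within $\delta$ of the maximum. Its count also exceeds the least count in its group by less than $\zeta t/2$. For $k_0\ge2/\zeta$, the second condition defining $\mathcal X$ is therefore preserved.

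**Step 4: the cycle.** Let $\Gamma(x)=\max_i(Px)_i$, which vanishes at $(4,1,2)/7$. If $\Gamma(x)\le0.08$, the inequalities $x_{i-1}\le2x_{i+1}+0.08$ give $1\le7\min_ix_i+0.32$. In particular $\min_ix_i>1/20$.

Suppose $t\ge10^5$, $X_t\in\mathcal X$ and $|\Gamma(x_t)|\le0.05$, as holds at $t=k_0$. Put $t'=t+\lfloor t/100\rfloor$. During $[t,t']$ each payoff changes by at most $0.03$. So $|\Gamma|\le0.08$ throughout, and the process stays in $\mathcal X$. The group with the lowest payoff at time $t$ stays below $-0.3$, so it is neither played nor maximal. Label the other two groups $i$ and $i+1$.

Consider the cumulative payoffs $Y=sPx_s$ for $s\in[t,t']$. Playing group $l$ leaves $Y_l$ unchanged, adds $1$ to $Y_{l+1}$ and subtracts $2$ from $Y_{l-1}$. Thus $Y_{i+1}-Y_i$ increases by at least $1$ at every step, and at most $2\delta t'+3$ steps have $|Y_{i+1}-Y_i|\le\delta t'+1$. Each such step changes $\max_lY_l$ by at most $2$. At every other step the leader is played, and the maximum is unchanged. Hence
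$$t'|\Gamma(x_{t'})|\le0.05\,t+4\delta t'+6\le0.05\,t'.$$
By induction, $X_t\in\mathcal X$ and $|\Gamma(x_t)|\le0.08$ for all $t\ge k_0$.

If the buffer distribution converged, then $x_t$ would converge to a strictly positive vector $x$. Every group would then be played infinitely often, so every payoff $(Px)_i$ would be at least $-0.08-\delta$. This is impossible, because the three payoffs sum to $-1$. ∎
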